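# The exact price of an unknown variance in Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider model selection for the mean of a Gaussian vector in $\mathbb R^n$ with unknown variance $\sigma^2$. The dimension of a model and the logarithm of the number of models may both be proportional to $n$. For models of dimension at most $(1-\eta)n$ and complexity at most $n/\eta$, we prove an oracle inequality with an explicit function of the bias, dimension and complexity. It holds for every collection of linear models when $n$ is large, with a remainder that is an arbitrarily small multiple of $n\sigma^2$ plus the squared bias. We then construct collections for which this function cannot be lowered, to first order in $n$, by any estimator that matches least squares on one prescribed model. This determines how far a data-driven penalty, or any other method, can go in this regime. The optimal estimator comes from a minimax argument and is not claimed to be computable.

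**Keywords** Model selection · Unknown variance · Minimal penalty · Oracle inequality · Fisher information

**Mathematics Subject Classification** Primary 62G05 · Secondary 62C20 · 62J05

## 1 Introduction

We observe
$$Y=s+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),$$
where both $s\in\mathbb R^n$ and $\sigma>0$ are unknown. We denote by $\|\cdot\|$ the usual Euclidean norm, by $d$ the corresponding distance, and by $\mathbb E_{s,\sigma}$ the expectation.

### 1.1 Model selection without knowledge of the variance

Let $\{S_m,\ m\in\mathcal M\}$ be a countable collection of linear subspaces with dimensions $D_m$. Its complexity is measured by weights $\Delta_m$ such that
$$\sum_{m\in\mathcal M}e^{-\Delta_m}\le1. \tag{1}$$
The least squares estimator on $S_m$ has risk $d^2(s,S_m)+\sigma^2D_m$. When $\sigma$ is known, Birgé and Massart [4] show that penalization achieves the best of these risks, up to a constant factor and a term of order $\sigma^2\Delta_m$. They also exhibit a minimal penalty below which the method breaks down.

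Section 4 of [4] turns to unknown $\sigma$. It points out that a preliminary estimator of the variance may be badly biased, for instance when there are more variables than observations. It then proposes, on partly heuristic grounds, to read the minimal penalty off the data and double it. This leaves open what risk bound can be achieved at all in such situations.

### 1.2 Some earlier results

The proposal of [4] has been justified for collections of polynomial size; see Arlot and Massart [2] and the survey by Arlot [1]. Theorem 1 of [1] gives first-order optimality when some model of moderate dimension has a small bias.

For general collections, Baraud, Giraud and Huet [3] design penalties that do not involve $\sigma$. Giraud [8] adapts the mixing method of Leung and Barron [11] to unknown variance.

Verzelen [17] discovered that ignorance of $\sigma$ can be very costly. In regression with $k$ active variables among $p$, adapting to both $k$ and $\sigma$ multiplies the risk by $\exp[Ck\log(p/k)/n]$ for the worst designs. The constants in his upper and lower bounds do not match; see also [9]. The mechanism is that a signal drawn from a rich collection can imitate a stronger noise. For very sparse binary signals and Gaussian designs, Reeves, Xu and Zadik [14] found the exact threshold for this imitation. Our lower bound uses the same mechanism.

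### 1.3 What is proved here

We identify the optimal risk bound, including its constants, when the dimension, complexity and squared bias are of order $n$. Section 2 states the upper bound and Sect. 3 the matching lower bound. The main new tool, presented in Sect. 4, is an inequality on the approximation of a noisy vector by a randomly chosen linear space. Section 5 and the Appendix contain the proofs.

## 2 The optimal risk bound

For $0\le\alpha\le\delta<1$ and $u\ge0$, set
$$H_\delta(\alpha,u)=(1-\alpha)\log\Big(1+\frac u{1-\alpha}\Big)-(\delta-\alpha)\log\Big(1+\frac u{\delta-\alpha}\Big),$$
the last term being zero when $\alpha=\delta$. This function is continuous, and it increases strictly from $0$ to $+\infty$ with $u$. For $h\ge0$, let $u(\alpha,\delta,h)$ be the solution of $H_\delta(\alpha,u)=2h$. Define the continuous function
$$\Psi(\delta,h,\sigma^2,b)=\max_{0\le\alpha\le\delta}\big\{\alpha\sigma^2+(1-\alpha)b+(\sigma^2+b)\,u(\alpha,\delta,h)\big\}. \tag{2}$$
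We measure the bias of a model per residual degree of freedom:
$$b_m=d^2(s,S_m)/(n-D_m).$$

**Theorem 1** *For every $\eta\in(0,1)$ there is an integer $n_0(\eta)$ with the following property. Let $n\ge n_0(\eta)$, consider any collection of linear subspaces of $\mathbb R^n$ with weights satisfying (1), and set*
$$\mathcal M_\eta=\{m:\ D_m\le(1-\eta)n,\ \Delta_m\le n/\eta\}.$$
*There is an estimator $\tilde s(Y)$, not depending on $\sigma$, such that for all $s\in\mathbb R^n$ and $\sigma>0$,*
$$\mathbb E_{s,\sigma}\|\tilde s-s\|^2\le n\inf_{m\in\mathcal M_\eta}\Big\{\Psi\Big(\frac{D_m}n,\frac{\Delta_m}n,\sigma^2,b_m\Big)+\eta(\sigma^2+b_m)\Big\}. \tag{3}$$

*Remarks* i) One may let $\eta$ tend slowly to zero with $n$. The theorem is sharp for risks of order $n\sigma^2$ or more. It says nothing precise about smaller risks.

ii) When $h=0$, we have $u=0$ and
$$n\Psi=\max\Big\{d^2(s,S_m)+\sigma^2D_m,\ \frac{n}{n-D_m}\,d^2(s,S_m)\Big\}.$$
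The first term is the larger one exactly when it is at most $n\sigma^2$. Suppose that $\log|\mathcal M|=o(n)$ and that the ratios $D_m/n$ stay away from one. Then $\tilde s$ matches, up to $o(n\sigma^2)$, every least squares estimator in the collection that improves on the raw data. No model with negligible bias is needed.

iii) When $\delta=0$, we get $\Psi=(\sigma^2+b)e^{2h}-\sigma^2$.

iv) For $\delta,h>0$, let $p\in(\delta,1)$ solve
$$\delta\log\frac\delta p+(1-\delta)\log\frac{1-\delta}{1-p}=2h.$$
The term $\alpha=0$ in (2) equals
$$(\sigma^2+b)\frac{1-\delta}{1-p}-\sigma^2. \tag{4}$$
Differentiation shows that $H_\delta(\alpha,(1-\alpha)a)$ is nondecreasing in $\alpha$. Hence $u(\alpha,\delta,h)/(1-\alpha)$ is nonincreasing, and $\Psi$ equals (4) whenever (4) is at least $\sigma^2$.

A model of dimension $\delta n$ captures a fraction at least $p$ of the energy of pure noise with probability $e^{-hn+o(n)}$. Thus $p/\delta$ is the counterpart in $\mathbb R^n$ of the minimal penalty constant. If $h=L\delta$ and $\delta\to0$, it tends to the root $z>1$ of $z-1-\log z=2L$, which is bounded by the constant $1+2\sqrt L+2L$ of [4].

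## 3 The bound cannot be improved

### 3.1 What a lower bound should mean

The estimator $Y$ always has risk $n\sigma^2$, while $\Psi$ can be much larger than $\sigma^2$. A lower bound must therefore require good performance somewhere. We only ask the estimator to do as well as least squares on one model $S_0$:
$$\sup_{\sigma>0}\ \sup_{s\in S_0}\ \sigma^{-2}\,\mathbb E_{s,\sigma}\|\hat s-s\|^2\le\dim S_0+o(n). \tag{5}$$
For $S_0=\{0\}$, this just says that the estimator does not fit pure noise.

### 3.2 Least favourable collections

**Theorem 2** *Fix $0\le\alpha<\delta<1$, $h\ge0$ and $b\ge0$. For each $n$, there are a subspace $S_0$ of dimension $\lfloor\alpha n\rfloor$ and $N=\lfloor e^{hn}\rfloor$ subspaces $S_1,\dots,S_N\supset S_0$ of dimension $\lfloor\delta n\rfloor$ with the following property. Every sequence of estimators satisfying (5) also satisfies*
$$\liminf_{n\to\infty}\ \sup_{s,\sigma}\frac{\mathbb E_{s,\sigma}\|\hat s-s\|^2}{n\sigma^2}\ge\alpha+(1-\alpha)b+(1+b)\,u(\alpha,\delta,h),$$
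*where the supremum is over the pairs $(s,\sigma)$ such that $\min_{1\le m\le N}b_m\le b\sigma^2$.*

The supremum of the right-hand side over $\alpha$ is $\Psi(\delta,h,1,b)$. Conversely, take $\Delta_0=\log2$ and $\Delta_m=\log(2N)$ for $m\ge1$. Theorem 1 then provides estimators that satisfy (5) and have normalized risk at most $\Psi(\delta,h,1,b)+o(1)$ on the same set. So $\Psi$ is the exact worst-case answer for all $\delta\in(0,1)$, $h\ge0$ and $b\ge0$.

For example, take $\delta=1/10$, $b=0$, and as many models as there are subsets of size $n/10$ in a set of size $n$. Then (4) is about $1.53\,\sigma^2$. For a suitable collection of this size, any procedure that does not fit pure noise has a risk of at least about $1.53\,n\sigma^2$ at some signal whose oracle risk is at most $0.1\,n\sigma^2$. This applies in particular to every way of calibrating a penalty from the data.

## 4 Approximating a noisy vector by linear spaces

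To prove Theorem 1, we shall bound the Bayes risk of an arbitrary prior by acting as if the variance were the largest plausible one. We must then understand laws of $Y$ that have two descriptions: as a signal plus a strong noise, and as a vector close to one of the models. We write $\mathrm{Ent}$ for Shannon entropy.

**Proposition 1** *Let $X$ be a random vector in $\mathbb R^n$ with finitely many values, $\xi$ an independent standard Gaussian vector, and $Y=X+\xi$. Let $m$ be a random index with finitely many values, depending on $(X,\xi)$ in any way, such that*
$$\mathbb ED_m=\delta n<n,\qquad \mathrm{Ent}(m)\le hn,\qquad \mathbb E\,d^2(Y,S_m)\le(1-\delta)wn. \tag{6}$$
*Set $R=n^{-1}\mathbb E\|X-\mathbb E[X|Y]\|^2$. For $\tau>0$, define*
$$r=1+\tau,\qquad x=\tau/r,\qquad \Gamma=\log r-x,\qquad \varphi(\beta)=-\log(1-\beta)-\beta/r. \tag{7}$$
*Then, whenever $0\le\beta<1$ and $0\le\nu\le\min\{(1-\beta)x,\Gamma\}$,*
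$$2h\ge(1-\delta)\Big[\varphi(\beta)-(w-1+\beta)\Big(\frac1{1-\beta}-\frac1r\Big)\Big]-\delta\Gamma+\nu R. \tag{8}$$

Optimizing the parameters produces $\Psi$.

**Corollary 1** *Make the same assumptions with $Y=X+\sqrt\theta\,\xi$, and set $R=(n\theta)^{-1}\mathbb E\|X-\mathbb E[X|Y]\|^2$. If $0\le\varrho\le R$ and $0\le\sigma^2\le\min\{\theta,w\}$, then*
$$\sigma^2\varrho+(\theta-\sigma^2)(1-\varrho)\le\Psi(\delta,h,\sigma^2,w-\sigma^2).$$

## 5 Proofs

### 5.1 Classical tools

We write $\mathcal E$ for differential entropy, $J$ for Fisher information, and $\|Z\|_2^2=\mathbb E\|Z\|^2$.

*De Bruijn's identity* (see [15, 10]). Let $Z_v=Z+\sqrt v\,\xi^*$, where $Z$ is square integrable and $\xi^*$ is an independent standard Gaussian vector. Then $v\mapsto\mathcal E(Z_v)$ is concave, with derivative $J(Z_v)/2\le n/(2v)$.

Let $U$ take finitely many values, with $(U,Z)$ independent of $\xi^*$. Minus the score of $Z_v$ given $U$ is $\zeta_U=v^{-1/2}\mathbb E[\xi^*|U,Z_v]$; we write $\zeta$ for the unconditional version. Differentiating the mutual information between $U$ and $Z_v$ gives
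$$\int_0^\infty\mathbb E\|\zeta_U-\zeta\|^2\,dv\le2\,\mathrm{Ent}(U). \tag{9}$$

*The Euclidean HWI inequality* [12]. For square integrable vectors with finite Fisher information,
$$|\mathcal E(Z)-\mathcal E(Z')|\le\|Z-Z'\|_2\,\max\{J(Z),J(Z')\}^{1/2}. \tag{10}$$

*Talagrand's inequality* [16]. A vector whose law has Kullback divergence $\mathcal K$ from $\mathcal N(0,I_n)$ can be coupled with a standard Gaussian vector at mean squared distance at most $2\mathcal K$. Combining this with the continuity of entropy is an idea of Polyanskiy and Wu [13].

### 5.2 Proof of Theorem 2

Put $\pi=(\delta-\alpha)/(1-\alpha)$. Choose $0<a<u(\alpha,\delta,h)/(1-\alpha)$ and $0<b'<b$, except that $a=0$ if $h=0$ and $b'=0$ if $b=0$. Fix $S_0$, with orthogonal projector $\Pi_0$.

For a subspace $V\subset S_0^\perp$ of dimension $\lfloor\delta n\rfloor-\lfloor\alpha n\rfloor$, with projector $\Pi_V$, consider the law $P_V=\mathcal N(0,I+(a/\pi)\Pi_V)$ on $S_0^\perp$. Let $\bar P$ be its average over a uniformly distributed $V$. We first find $V_1,\dots,V_N$ such that
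$$\Big\|N^{-1}\sum_{m=1}^NP_{V_m}-\bar P\Big\|_{TV}\longrightarrow0. \tag{11}$$

This is trivial if $a=0$. Otherwise we use the soft covering argument of Wyner [18], in the form given in [5]. Draw the $V_m$ independently and split $\Lambda=dP_V/d\bar P$ at the level $e^{h'n}$. Bounding the upper part by its mean and the lower part by its variance, we find that the expected distance in (11) is at most
$$\mathbb P[\Lambda>e^{h'n}]+\tfrac12(e^{h'n}/N)^{1/2},$$
where the observation has law $P_V$ given $V$.

Let $P^*=\mathcal N(0,(1+a)I)$. By the law of large numbers, $n^{-1}\log(dP_V/dP^*)$ tends in probability to $H_\delta(\alpha,(1-\alpha)a)/2<h$. By Markov's inequality, $dP^*/d\bar P\le n$ with probability at least $1-1/n$. Taking $h'<h$ close to $h$ proves (11). Set $S_m=S_0\oplus V_m$.

Write $s=s_0+s_1$ with $s_0\in S_0$ and $s_1\in S_0^\perp$, and let $\log U$ be uniform on $[0,1]$. We consider two priors.

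- Under the first, $\sigma^2=U^2(1+b')(1+a)$ and $s_1=0$.
- Under the second, $\sigma=U$, the index $m$ is uniform on $\{1,\dots,N\}$, and $s_1$ is centered Gaussian with covariance $\sigma^2[b'I+(1+b')(a/\pi)\Pi_{V_m}]$.

In both cases, given these variables, $s_0\sim\mathcal N(0,(n-\sigma^2)\Pi_0)$. Then $\Pi_0Y\sim\mathcal N(0,n\Pi_0)$ is independent of $Y-\Pi_0Y$.

After replacing the mixture by $\bar P$, as (11) allows, the two laws of $Y-\Pi_0Y$ are spherically symmetric. Under each, the logarithm of the norm is $\log U$, plus the same constant, plus an independent $o_P(1)$ term. The total variation distance between the two laws of $Y$ therefore tends to zero.

Under either prior, the Gaussian Bayes bound gives
$$\mathbb E\big[\sigma^{-2}\|\Pi_0(\hat s-s)\|^2\,\big|\,\sigma,s_1\big]\ge\alpha n-O(1). \tag{12}$$
Together with (5), this shows that $\|\hat s-\Pi_0\hat s\|^2=o_P(n)$ under the first prior, and hence under the second. Under the second prior it follows that, in probability,
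$$\frac{\|\hat s-\Pi_0\hat s-s_1\|^2}{n\sigma^2}\longrightarrow(1-\alpha)[b'+(1+b')a].$$
The event $\{\min_{m\ge1} b_m\le b\sigma^2\}$ depends only on $(\sigma,s_1)$, and its probability tends to one. Integrate the loss over this event, use (12), and let $a$ and $b'$ increase to their limits. $\square$

### 5.3 Proof of Proposition 1

*An observation process.* Let $B$ be a standard Brownian bridge in $\mathbb R^n$, independent of $(X,\xi,m)$, and set
$$Y_t=tY+B_t=tX+W_t,\qquad0\le t\le1.$$
Then $W$ is a Brownian motion independent of $X$. Let $\mu_t$ and $K_t$ be the conditional mean and covariance of $X$ given $Y_t$. They are bounded smooth functions of $Y_t$, with $\nabla\mu_t=K_t$.

Put $M(t)=\mathbb E\operatorname{tr}K_t$, so that $M(1)=nR$. The filtering equation, familiar from stochastic localization [6], reads $d\mu_t=K_t\,d\widehat W_t$ for a Brownian motion $\widehat W$. With the law of total covariance, it gives
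$$M'(t)=-\mathbb E\operatorname{tr}K_t^2,\qquad \mathbb E[K_{t'}|Y_t]\preceq K_t\quad(t\le t'). \tag{13}$$

For $0<t<1$, define
$$\zeta_m=\frac{\mathbb E[B_t|m,Y_t]}{t(1-t)},\qquad\zeta=\mathbb E[\zeta_m|Y_t]=\frac{Y_t}t-\mu_t,\qquad \mathcal I(t)=\mathbb E\|\zeta_m-\zeta\|^2.$$
The change of variable $v=1/t-1$ in (9) yields
$$\int_0^1\mathcal I(t)\,dt\le2hn. \tag{14}$$
For smooth Lipschitz vector fields $F_m$, Gaussian integration by parts gives
$$\mathbb E\langle\zeta_m,F_m(Y_t)\rangle=\mathbb E\operatorname{div}F_m(Y_t). \tag{15}$$
In particular, $\mathbb E\|\zeta\|^2=n/t-M(t)$.

*An inequality between two times.* Let $P_m$ be the orthogonal projector onto $S_m$ and $Q_m=I-P_m$. Set
$$T_m=P_m-\frac\beta\tau Q_m,\qquad\bar T_t=\mathbb E[T_m|Y_t],\qquad\psi_t=\mathbb E[T_m\zeta_m|Y_t],$$
and define the nonnegative functions
$$G(t)=\mathbb E\operatorname{tr}[(I-\bar T_t)K_t],$$
$$V(t)=t\,\mathbb E\|\psi_t-\bar T_t(X-\mu_t)\|^2=t\,\mathbb E\|\psi_t\|^2+t\,\mathbb E\operatorname{tr}(\bar T_t^2K_t).$$

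Let $F(X,y)$ be a bounded smooth vector field with bounded derivative in $y$. The field $\bar F(y)=\mathbb E[F(X,y)|Y_t=y]$ has derivative $\mathbb E[\nabla_yF+F(X-\mu_t)^\top|Y_t=y]$. Applying (15) to $T_m\bar F$, we obtain
$$\mathbb E\operatorname{tr}(\bar T_t\nabla_yF)=\mathbb E\langle\psi_t-\bar T_t(X-\mu_t),F(X,Y_t)\rangle.$$
The left-hand side is unchanged if we subtract $\mathbb E[F(X,Y_t)|X]$ from $F$. The Cauchy–Schwarz inequality and the Gaussian Poincaré inequality, conditionally on $X$, thus give
$$\mathbb E\operatorname{tr}(\bar T_t\nabla_yF)\le\big(V(t)\,\mathbb E\|\nabla_yF\|_{HS}^2\big)^{1/2}. \tag{16}$$

For $t'\in(0,1)$, with $\xi^*$ standard Gaussian, choose
$$F(z,y)=\begin{cases}\mathbb E\,\mu_{t'}\big(y+(t'-t)z+\sqrt{t'-t}\,\xi^*\big),&t'\ge t,\\[2pt](t/t')\,\mathbb E\,\mu_{t'}\big((t'/t)y+\sqrt{t'(1-t'/t)}\,\xi^*\big),&t'<t.\end{cases}$$
In both cases $\nabla_yF(X,Y_t)=\mathbb E[K_{t'}|X,Y_t]$. By (13), (16) and Jensen's inequality,
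$$\mathbb E\operatorname{tr}(\bar T_tK_{t'})\le\sqrt{-V(t)M'(t')}\le\frac{V(t)}{2t'}-\frac{t'}2M'(t').$$

If $t\le t'$, then $\mathbb E\operatorname{tr}[(I-\bar T_t)K_{t'}]\le G(t)$ by (13). If $t'<t$, the same expectation equals $G(t')$, because $m$ and $Y_{t'}$ are independent given $Y_t$. Consequently,
$$M(t')+\frac{t'}2M'(t')\le G(t\wedge t')+\frac{V(t)}{2t'}\qquad\text{for all }t,t'\in(0,1). \tag{17}$$

*A lower bound for $\mathcal I$.* Set $p_t=1+\tau t$, $q_t=1-\beta t$ and $\gamma=\tau t/p_t$. Since $p_tP_m+q_tQ_m=I+\tau tT_m$, the vector $\zeta-(p_tP_m+q_tQ_m)\zeta_m$ has conditional mean $-\tau t\psi_t$ given $Y_t$. We expand its squared norm, using (15) and $\mathbb E\|\zeta_m\|^2=\mathcal I+\mathbb E\|\zeta\|^2$. This gives
$$\begin{aligned}\tau^2t^2\,\mathbb E\|\psi_t\|^2\le{}&p_t^2\mathcal I+(p_t^2-1)\Big(\frac nt-M\Big)-(p_t^2-q_t^2)\,\mathbb E\|Q_m\zeta_m\|^2\\&-2n[\tau\delta-\beta(1-\delta)]+2\tau t(M-G).\end{aligned} \tag{18}$$

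By (6), $\mathbb E\|Q_mY_t\|^2\le(1-\delta)nt(1-t+tw)$. Expanding $\mathbb E\|Q_m\zeta_m-Q_mY_t/(tq_t)\|^2\ge0$ and using (15), we find
$$\mathbb E\|Q_m\zeta_m\|^2\ge(1-\delta)n\Big[\frac1{tq_t}-\frac{w-1+\beta}{q_t^2}\Big].$$
The spectrum of $\bar T_t$ lies in $[-\beta/\tau,1]$, so $\bar T_t^2\preceq\bar T_t+(\beta/\tau)(I-\bar T_t)$. Hence
$$\mathbb E\|\psi_t\|^2\ge V/t-(M-G)-(\beta/\tau)G.$$

Substitute these two bounds in (18) and divide by $p_t^2$. The terms in $M$ cancel, leaving
$$\begin{aligned}\mathcal I\ge{}&(1-\delta)n\Big[\frac\beta{q_t}-\frac\beta{p_t^2}-(w-1+\beta)\Big(\frac1{q_t^2}-\frac1{p_t^2}\Big)\Big]-\delta n\frac{\gamma^2}t\\&+\Big(2\gamma-\gamma^2-\frac{\beta\gamma^2}\tau\Big)G+\frac{\gamma^2}tV.\end{aligned}$$
The integral of the first line over $(0,1)$ is $n$ times the right-hand side of (8) without its last term. Since $\gamma/\tau\le1$, the coefficient of $G$ is at least $(1-\beta)(2\gamma-\gamma^2)$. By (17) and Lemma 1 in the Appendix, the integral of the second line is at least $\nu M(1)$. We conclude with (14). $\square$

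### 5.4 Proof of Corollary 1

By scaling, take $\theta=1$. Note that $R=1-J(Y)/n<1$ and $w>0$. Call $(\alpha,u)$ *admissible* if $0\le\alpha\le\delta$, $u\ge0$ and $H_\delta(\alpha,u)\le2h$. We need an admissible pair such that
$$2\sigma^2\varrho+1-\varrho\le2\sigma^2\alpha+w(1-\alpha+u). \tag{19}$$

Put $\beta=(1-w)_+$, $a=\beta/(1-\beta)$ and $e=(1-\delta)(w-1)_+$. Then (8) implies
$$2h\ge(1-\delta)\varphi(\beta)-\delta\Gamma+\nu\varrho-xe. \tag{20}$$
To a pair with $\alpha<\delta$ and $u>0$, associate
$$a'=\frac u{1-\alpha},\qquad\beta'=\frac{a'}{1+a'},\qquad\tau=\frac{(1-\delta)\beta'}{\delta-\alpha}. \tag{21}$$
Then $r=[1+u/(\delta-\alpha)]/(1+a')$, and therefore
$$H_\delta(\alpha,u)=(1-\delta)\varphi(\beta')-(\delta-\alpha)\Gamma. \tag{22}$$

The pair $(0,a)$ is admissible. This is obvious if $a=0$. Otherwise take $\nu=0$ in (20), and use (22) if $\delta>0$, or let $\tau\to\infty$ if $\delta=0$. This pair satisfies (19) when $w\le1/2$, since then $\sigma^2\le1/2$. It also satisfies (19) when $\varrho\le e$.

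Assume now that $w>1/2$, so that $a<1$, and that $\varrho'=\varrho-e>0$. Set $U=\varrho'+(1-\varrho')a$. We claim that $(\alpha,U-\alpha)$ is admissible for some $\alpha\in[0,\varrho'\wedge\delta]$.

The claim implies (19). Indeed, since $\alpha\le\varrho$, it suffices to check (19) for $\sigma^2=w\wedge1$. For $w\le1$ both sides then equal $w(1+U)$. For $w>1$ the inequality reduces to $e\le(w-1)(1-\alpha+u)$, which holds.

If $a=0$ and $\varrho'\le\delta$, the claim holds with $\alpha=\varrho'$. If $\delta=0$, take $\nu=(1-2\beta)x$ and let $\tau\to\infty$ in (20). This gives
$$2h\ge\log(1+a)+(1-2\beta)\varrho'\ge\log(1+U),$$
as required.

In the remaining cases, $u=U-\alpha$ is positive throughout the interval. Define $\tau$ by (21) and consider the continuous function $\chi(\alpha)=\Gamma-(1-2\beta)x$. If $\varrho'\ge\delta$, it tends to $+\infty$ as $\alpha\to\delta$.

- Suppose that $\chi$ is always negative. Then $\varrho'<\delta$, so $a>0$ and $e=0$. Take $\alpha=\varrho$ and $\nu=\Gamma$. We have $\beta'=\beta$, and (20) and (22) prove the claim.
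- Otherwise, take $\alpha=0$ if $\chi(0)\ge0$, and take a zero of $\chi$ if $\chi(0)<0$. Set $\nu=(1-2\beta)x$, so that $\nu\le\Gamma$ and $\alpha\nu=\alpha\Gamma$. Since $e>0$ forces $\beta=0$, (20) and (22) give
$$2h-H_\delta(\alpha,u)\ge\nu(\varrho'-\alpha)-(1-\delta)[\varphi(\beta')-\varphi(\beta)].$$

In the second case, $(1-\alpha)(a'-a)=(\varrho'-\alpha)(1-a)\ge0$ and $(1-\delta)(\tau+\beta')=(1-\alpha)\tau$. Therefore
$$\begin{aligned}(1-\delta)[\varphi(\beta')-\varphi(\beta)]&=(1-\delta)\int_a^{a'}\frac{\tau+z/(1+z)}{r(1+z)}\,dz\\&\le\frac{(1-\alpha)x(a'-a)}{1+a}=\nu(\varrho'-\alpha).\end{aligned}$$
This proves the claim. $\square$

### 5.5 Proof of Theorem 1

We may assume that $\mathcal M_\eta$ is nonempty. It has at most $e^{n/\eta}$ elements. Below, $C$ and the constants in $O(\cdot)$ depend only on $\eta$. The terms $o(\cdot)$ are uniform in the collection and the prior, for fixed values of the auxiliary small parameters.

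Let $\Omega$ be the set of triples $\omega=(s,\sigma,m)$ with $m\in\mathcal M_\eta$, $\sigma\le1$ and $b_m\le1$. Write $\Psi_\omega=\Psi(D_m/n,\Delta_m/n,\sigma^2,b_m)$. We first prove that, for any $\eta'>0$ and $n$ large enough, there is an estimator $f$ with
$$\|f(y)-y\|\le2\sqrt n,\qquad\mathbb E_{s,\sigma}\|f(Y)-s\|^2\le n(\Psi_\omega+\eta')\quad\text{on }\Omega. \tag{23}$$

*Reduction to a Bayes risk.* The maps $f-\mathrm{id}$ obeying the first condition form a convex, weak-$*$ compact subset of $L^\infty$. On this set each risk is convex and lower semicontinuous. By the minimax theorem [7], it suffices to prove the second condition on average, for each finitely supported prior on $\Omega$.

We may use randomized estimators, by Jensen's inequality. We may also ignore the first condition: projecting on the ball of radius $2\sqrt n$ around $Y$ increases the risk by at most $\mathbb E[4\|\xi\|^2\mathbf 1_{\|\xi\|>2\sqrt n}]=o(1)$.

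*The estimator for a given prior.* Fix a small $\epsilon$ such that $1/\epsilon$ is an integer. Let $\bar\sigma$ be $\sigma$ rounded up to a multiple of $\epsilon^2$. Let $\ell=\ell(Y)$ be the largest possible value of $\bar\sigma$ with posterior probability at least $\epsilon^4$. There are at most $\epsilon^{-2}$ possible values, so $\ell$ exists and
$$\mathbb P[\ell<\bar\sigma]\le\epsilon^2. \tag{24}$$

The *cell* $c$ records $\ell$, $\bar\sigma$, and the values of $D_m/n$, $\Delta_m/n$ and $b_m$ rounded to multiples of $\epsilon$. The number of cells is bounded independently of $n$.

Let $Z=Y+\sqrt v\,\xi^*$. Apply (9) to $c$ conditionally on $\ell$, and to $\ell$ conditionally on $\omega$. There is then a $v\in[\epsilon,2\epsilon]$ such that
$$\|\zeta_c-\zeta_\ell\|_2^2+\|\zeta_{\omega,\ell}-\zeta_\omega\|_2^2=o(n).$$
Fix this $v$ and set
$$\theta=\ell^2+2v,\qquad\sigma_c^2=\bar\sigma^2+v,\qquad\hat s=Z-\theta\zeta_\ell.$$

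Since $Z-s=(\sigma^2+v)\zeta_\omega$, we have, for large $n$,
$$\|Z-s-\sigma_c^2\zeta_{\omega,\ell}\|_2+\|\theta(\zeta_\ell-\zeta_c)\|_2=O(\epsilon\sqrt n). \tag{25}$$
Let $J_c=\mathbb E[\|\zeta_c\|^2|c]$. As $\zeta_c=\mathbb E[\zeta_{\omega,\ell}|c,Z]$, it follows from (25) that
$$n^{-1}\|\sigma_c^2\zeta_{\omega,\ell}-\theta\zeta_c\|_2^2\le\mathbb E\,\mathcal R_c+O(\epsilon),\qquad\mathcal R_c=\sigma_c^2+(\theta-2\sigma_c^2)\frac{\theta J_c}n. \tag{26}$$
Since $J_c\le n/\epsilon$, the cells of probability less than $1/n$ contribute $o(1)$ to $\mathbb E\,\mathcal R_c$.

*Analysis of one cell.* We work conditionally on a cell of probability at least $1/n$. By the definition of $\ell$, the law of $Y$ then has density at most $n\epsilon^{-4}$ with respect to its original law given $\bar\sigma=\ell$.

Given $Y$, draw $(s',\sigma')$ from the original posterior conditioned on $\bar\sigma=\ell$. The same density bound holds for $(s',\sigma',Y)$. By the chain rule, the law of $(Y-s')/\sigma'$ given $(s',\sigma')$ has average Kullback divergence at most $\log(n\epsilon^{-4})$ from $\mathcal N(0,I_n)$. Talagrand's inequality therefore provides a standard Gaussian vector $\xi'$, independent of $(s',\sigma')$, such that for large $n$
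$$Y'=s'+\ell\xi'\qquad\text{satisfies}\qquad\|Y-Y'\|_2\le2\epsilon^2\sqrt n.$$

By (10), the entropies of $Y+\sqrt z\,\xi^*$ and $Y'+\sqrt z\,\xi^*$ differ by $O(\epsilon^{3/2}n)$ for $z\ge v/2$. Both are concave in $z$. Comparing their increments on $[v/2,v]$ and $[v,2v]$, and writing $Y''=Y'+\sqrt{2v}\,\xi^*$, we obtain
$$J(Y'')-O(\sqrt\epsilon\,n)\le J_c\le\frac n{\ell^2+v/2}+O(\sqrt\epsilon\,n). \tag{27}$$

The vector $Y''$ is $s'$ plus an independent Gaussian noise of variance $\theta$. Its quantity $R$ in Corollary 1 equals $1-\theta J(Y'')/n$. Put $\varrho=R$ if $\theta<2\sigma_c^2$, and $\varrho=0$ otherwise. Using (27) and $\theta/(\ell^2+v/2)\le1+6v/\theta$, we get
$$\mathcal R_c\le\sigma_c^2\varrho+(\theta-\sigma_c^2)(1-\varrho)+O(\sqrt\epsilon). \tag{28}$$
In particular $\mathcal R_c\le C$. By (24), the cells with $\ell<\bar\sigma$ thus contribute at most $C\epsilon^2$.

On the other cells, $\sigma_c^2\le\theta$, and we check (6) for $Y''$. Take $\delta=\mathbb E[D_m|c]/n$ and $h=\mathbb E[\Delta_m|c]/n$. The entropy condition follows from (1).

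By Gaussian concentration, the positive part of
$$d(Y,S_m)-\sqrt{(n-D_m)(\sigma^2+b_m)}$$
has a bounded fourth moment before conditioning. Its second moment on the cell is therefore $O(\sqrt n)$. Moreover, $\|Y''-Y\|_2=O(\sqrt{\epsilon n})$. Hence the last condition of (6) holds with some $w\ge\sigma_c^2$ such that $w=\sigma^2+b_m+O(\sqrt\epsilon)$ throughout the cell.

Corollary 1 and (28) now give
$$\mathcal R_c\le\Psi(\delta,h,\sigma_c^2,w-\sigma_c^2)+O(\sqrt\epsilon).$$
The function $\Psi$ is uniformly continuous on the relevant compact set. Averaging over cells and using (25) and (26), we obtain (23) for $\epsilon$ small enough.

*Removing the restriction on the scale.* Put
$$\rho(y)=\min_{m\in\mathcal M_\eta}d(y,S_m),\qquad\rho_0=\mathbb E_{s,\sigma}\rho(Y).$$
Bounding the Gaussian density by its maximum gives, for small $c_0$,
$$\mathbb P[\rho(Y)\le c_0\sigma\sqrt n]\le e^{n/\eta}(ec_0^2/\eta)^{\eta n/2}.$$
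Hence $\rho_0\ge\sigma\sqrt n/C$. Since $\rho$ is 1-Lipschitz, we also have $|\rho_0-\rho(s)|\le\sigma\sqrt n$ and $\operatorname{Var}\rho(Y)\le\sigma^2$.

Let $m$ attain the infimum in (3), and put $\lambda^2=\sigma^2+b_m$. For every index in $\mathcal M_\eta$, the expression in braces lies between $\eta(\sigma^2+b_m)$ and $C(\sigma^2+b_m)$. It follows that
$$\lambda\sqrt n/C_1\le\rho_0\le\lambda\sqrt n$$
for some $C_1=C_1(\eta)$.

Let $U$ be uniform on $[0,1]$ and independent of $Y$. Let $\kappa(z)$ be the smallest number of the form $e^{U+k}$, $k\in\mathbb Z$, that is at least $C_1z/\sqrt n$. Set
$$\hat\kappa=\kappa(\rho(Y)),\qquad\kappa_0=\kappa(\rho_0),\qquad\tilde s=\hat\kappa f(Y/\hat\kappa).$$
We have $\lambda\le\kappa_0\le eC_1\lambda$. By (23) and the homogeneity of $\Psi$, the risk of $\kappa_0f(Y/\kappa_0)$ is at most
$$n\Psi(D_m/n,\Delta_m/n,\sigma^2,b_m)+e^2C_1^2\eta'n\lambda^2.$$

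Uniformly in $(s,\sigma)$,
$$\mathbb P[\hat\kappa\ne\kappa_0]\le\mathbb E\big[1\wedge|\log(\rho(Y)/\rho_0)|\big]=o(1).$$
Also $\|\tilde s-s\|\le C\rho(Y)+\sigma\|\xi\|$, so $\mathbb E\|\tilde s-s\|^4\le Cn^2\lambda^4$. The event $\{\hat\kappa\ne\kappa_0\}$ thus contributes $o(n\lambda^2)$ to the risk. Choosing $\eta'$ small enough and averaging $\tilde s$ over $U$ proves (3). $\square$

## Appendix

**Lemma 1** *Let $M\in C^1[0,1]$, and let $G$ and $V$ be finite nonnegative measurable functions on $(0,1)$ satisfying (17). For $\tau>0$, with $\gamma=\tau t/(1+\tau t)$ and the notation (7),*
$$M(1)\le\frac1x\int_0^1(2\gamma-\gamma^2)G\,dt+\frac1{x\wedge\Gamma}\int_0^1\frac{\gamma^2}tV\,dt.$$

*Proof* We may assume that the right-hand side is finite. Put $z=\tau t$ and $\Theta=\tau/(x\wedge\Gamma)$. Since $\Gamma=\int_0^\tau z(1+z)^{-2}dz\le\tau/4$, we have $\Theta\ge\max\{r,4\}$. The weights of $G$ and $V$ in the statement are
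$$f(t)=\frac{rt(2+z)}{(1+z)^2},\qquad g(t)=\frac{\Theta z}{(1+z)^2},$$
with $\int f=1\le\int g$. Moreover, $f(t)/t$ is decreasing and
$$f(t)-2t=\frac{t\,k(z)}{(1+z)^2},\qquad k(z)=2\tau+(\tau-3)z-2z^2.$$
As $k(\tau/2)>0>k(\tau)$, the function $f-2t$ changes sign at a single point $t_*\in(1/2,1)$.

Let $f_0=\min\{f,2t\}$. The functions $f-f_0$ and $2t-f_0$ have the same integral, and are supported on $[0,t_*]$ and $[t_*,1]$ respectively. Set
$$c=\int_0^1\frac{2t-f_0}{2t}\,dt\Big/\int_0^1(2t-f_0)\,dt.$$
Then $1/(2c)$ is the mean of an increasing density on $[t_*,1]$, so $1/2\le c\le2/3$.

Write $\Phi(t)=M(t)+tM'(t)/2$, so that $M(1)=\int2t\,\Phi$, and let $V_*(t)=\inf_{t\le t'<1}V(t')$. By (17),
$$\Phi(t)\le G(t)+\frac{V_*(t)}{2t},\qquad \Phi(t')\le G(t)+\frac{V(t)}{2t'}\quad(t\le t').$$
Integrate the first bound against $f_0$. Integrate the second against $(f-f_0)(t)\,(2t'-f_0(t'))$, divided by the common integral of the two factors. Adding the results gives
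$$M(1)\le\int fG+\int g_0V_*+\int c(f-f_0)(V-V_*),$$
where
$$g_0=\frac{f_0}{2t}+c(f-f_0),\qquad\int g_0=1.$$

Since $ck(z)/\tau\le2(2+\tau)/3\le\Theta$, we have $c(f-f_0)\le g$. It remains to show that $\int g_0V_*\le\int gV_*$. The function $V_*$ is nonnegative and nondecreasing, and $\int g_0\le\int g$. It therefore suffices to check that $\{g_0>g\}$ is an interval starting at zero.

Consider the continuous function $q(z)=\Theta g_0/g$. For $t\ge t_*$ it equals $r(2+z)/(2z)$, which decreases. For $t\le t_*$,
$$q(z)=\frac{(1+z)^2}z+\frac{ck(z)}\tau.$$
If $\tau\le4$, then
$$q'(z)\le1-z^{-2}+c\Big(\frac14-z\Big)\le\frac76-\Big(z^{-2}+\frac z2\Big)\le\frac76-\frac3{16^{1/3}}<0.$$
If $\tau\ge4$, we use $\Theta\ge1+\tau$ and maximize a quadratic in $z$ to get
$$\frac d{dz}\big[z(q(z)-\Theta)\big]\le\tau\Big[\frac{(1+c)^2}{6c}-1\Big]+c+\frac{3c}{2\tau}\le-\frac\tau4+\frac23+\frac1\tau<0.$$
In both cases, once $q\le\Theta$ it remains so. $\square$
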